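# Label Noise Lets SGD Learn a Single ReLU Neuron under Every Bounded Symmetric Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on the squared loss can fail to learn a noiseless ReLU neuron even when the features are sign-symmetric (Wu et al., 2023). This paper asks whether the failure survives label noise, and shows that it does not. For every bounded symmetric distribution, randomly stopped SGD on $N$ noisy samples has excess risk $O(N^{-1/6})$ with constant probability. The bound is dimension-free and requires neither anti-concentration of the features nor a warm start. Under an overlap condition, which one dummy feature enforces, the rate improves to $O(N^{-1/4})$. We prove that this exponent is optimal for constant-stepsize SGD, so it is polynomially slower than GLM-tron in the worst case. For hypercontractive features SGD recovers the $N^{-1/2}$ rate of GLM-tron. If they are also isotropic with norms of order $\sqrt d$, it recovers the misspecified bound $O(\mathrm{OPT}+d/N)$. The learner can inject the noise, so the upper bounds also apply to noiseless data.

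## 1 Introduction

A single ReLU neuron is the simplest neural network with a non-convex squared loss. Guarantees for gradient methods on this loss usually assume that the features have a well-spread density. When this assumption is unavailable, the standard remedy is to change the algorithm.

**ReLU Regression.** For a random pair $(x,y)\in\mathbb R^d\times\mathbb R$, let
$$\mathcal R(w):=\mathbb E\big(\mathrm{ReLU}(x^\top w)-y\big)^2 .$$
Given i.i.d. samples and a stepsize $\gamma$, SGD performs
$$w_{t+1}=w_t-\gamma g_t,\qquad g_t:=\big(\mathrm{ReLU}(x_t^\top w_t)-y_t\big)\,\mathbb 1[x_t^\top w_t\ge0]\,x_t. \tag{SGD}$$
Its output is $w_\tau$, where $\tau$ is independent of the data and uniform on $\{0,\dots,N-1\}$. Deleting the indicator gives GLM-tron (Kakade et al., 2011).

Wu et al. (2023) showed that sign symmetry can replace spread in the analysis of GLM-tron. For SGD on symmetric Bernoulli data, they proved a constant risk lower bound in the noiseless case (their Theorem 6.3). In the noisy case they proved only that SGD is no better than GLM-tron, and their lower bound contains an unevaluated nonnegative term (their Theorems 6.1 and 6.2). This suggests a question:

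> *When the labels are noisy, is there any symmetric distribution on which SGD fails? If not, how much slower than GLM-tron can it be?*

**Contribution 1 (Well-Specified Setting).** SGD succeeds on every bounded symmetric distribution, with excess risk $O(N^{-1/6})$. The rate is $O(N^{-1/4})$ under an overlap condition and $O(N^{-1/2})$ under hypercontractivity.

**Contribution 2 (Misspecified Setting).** With injected label noise and a decaying stepsize, SGD attains risk $O(\mathrm{OPT}+d/N)$ for isotropic hypercontractive features whose norms are of order $\sqrt d$. This covers the Boolean hypercube.

**Contribution 3 (Comparison with GLM-tron).** We construct a four-dimensional problem, satisfying the overlap condition, on which SGD has excess risk $\tilde\Omega(N^{-1/4})$ for every constant stepsize. GLM-tron achieves $O(N^{-1/2})$ on it.

**Contribution 4 (Techniques).** The upper bounds do not follow SGD out of a bad region. They show that, in such a region, noise pushes wrongly activated inputs further to the wrong side. A potential argument shows that this cannot happen often.

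**Paper Organization.** Sections 2 and 3 give related work and preliminaries. Sections 4, 5 and 6 state the results, Section 7 explains the ideas, and Section 8 concludes. Complete proofs are in the appendix.

## 2 Related Work

**Gradient Methods for ReLU Regression.** Soltanolkotabi (2017) treated Gaussian features. Yehudai and Shamir (2020) assumed that every two-dimensional marginal has a density bounded below near the origin. Under that assumption, Frei et al. (2020) obtained excess risk $\tilde O(N^{-1/2})$ in the well-specified case and risk $O(\sqrt{\mathrm{OPT}})+\varepsilon$ in the misspecified case. Awasthi et al. (2023) obtained $O(\mathrm{OPT})$ for Gaussian-like features. A recent preprint (arXiv:2612.11027) studies non-Gaussian inputs and handles label noise as a perturbation of a noiseless guarantee. That route is unavailable for our class, where the noiseless statement is false.

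**GLM-tron.** Goel et al. (2018) observed that symmetry makes the mean GLM-tron update linear. Wu et al. (2023), the closest work to ours, derived instance-wise risk bounds from symmetry. The mean SGD update is not linear. Our Lemma A.1 is the distance-potential argument of Kakade et al. (2011), in the form used for true gradients by Yehudai and Shamir (2020) and Frei et al. (2020).

**Noise in Non-Convex Optimization.** Noise is known to help SGD leave saddle points (Pemantle, 1990; Ge et al., 2015), and label noise has been studied as a regularizer (Blanc et al., 2020). Those analyses assume a smooth loss. Here the loss is non-smooth, and no strict-saddle parameter is bounded uniformly over the class.

## 3 Preliminaries

Throughout, $0<\mathbb E\|x\|^4<\infty$. Let $H:=\mathbb E[xx^\top]$, and let $\lambda_1$ be its largest eigenvalue.

**Assumption 3.1 (Symmetry).** For every $w$, $\ \mathbb E\big[xx^\top\mathbb 1[x^\top w\ge0]\big]\succeq H/2$.

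This holds when $x$ and $-x$ have the same law, and also under the moment symmetry assumed by Wu et al. (2023). Some condition of this kind is necessary. In Theorem 3.1 of Yehudai and Shamir (2020), certain coordinates receive no gradient whatever the labels are.

Fix a reference parameter $w_*$ and put $\epsilon:=y-\mathrm{ReLU}(x^\top w_*)$.

**Assumption 3.2 (Label noise).** We have $\mathbb E[\epsilon^2\|x\|^2]\le\sigma^2\operatorname{tr}H$ and $\beta^2:=\mathbb E\big(\mathbb E[\epsilon\mid x]\big)^2<\infty$. Moreover, for some $\nu>0$, almost surely
$$\sup_{a\in\mathbb R}\ \mathbb P\big(|y-a|<\nu\mid x\big)\le 1/2 .$$

Any labels satisfy the last condition once independent, uniform $\pm\nu$ noise is added to them. Doing so leaves $\beta$ unchanged. Note also that $\nu^2\le2\sigma^2$.

**Ties.** Wu et al. (2023) use a strict inequality in (SGD). Suppose that $w_0$ has a density and $\mathbb P(\gamma\|x\|^2=1)=0$. Each update is then piecewise an invertible affine map, so every iterate has a density and the two conventions agree almost surely.

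**Notation.** We write $\|v\|_H^2=v^\top Hv$, $e=w-w_*$, $u=x^\top w$ and $u_*=x^\top w_*$. The number $W$ is any upper bound on $\|w_0-w_*\|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and logarithms are base 2. Define
$$\Delta(w):=\mathbb E\big(\mathrm{ReLU}(u)-\mathrm{ReLU}(u_*)\big)^2,\qquad 
\delta:=\frac{W^2}{\gamma N}+\gamma\sigma^2\operatorname{tr}H+(1+\gamma N\lambda_1)\beta^2 .$$
The problem is *well-specified* if $\beta=0$, in which case $\Delta$ is the excess risk. In general, $\mathcal R(w)\le2\mathcal R(w_*)+2\Delta(w)$.

## 4 Well-Specified ReLU Regression

Assumptions 3.1 and 3.2 are in force from now on. We keep $\beta$ in the statements that Section 5 reuses.

**Excess Risk Landscape.** Call $B(w):=\{x:u\ge0>u_*\}$ the set of *wrongly activated* inputs. Define
$$D(w):=\mathbb E\big[u_*^2\,\mathbb 1_{B(w)}\big],\qquad
\psi(w):=\mathbb E\big[(u-u_*)^2\,\mathbb 1[u\ge 0,u_*\ge0]\big]+\mathbb E\big[u(u+|u_*|)\,\mathbb 1_{B(w)}\big].$$
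When $\beta=0$, $\psi(w)$ is the inner product of $e$ with the mean stochastic gradient.

**Lemma 4.1.** $\Delta(w)\le\|e\|_H^2\le4\psi(w)+2D(w)$.

SGD makes $\psi$ small on average. The obstacle is $D$, which can stay large when $u$ is barely positive on $B(w)$. This is how SGD fails on noiseless Bernoulli data.

**A Key Lemma.** For a vector $v$, let $\kappa(v):=\mathbb E(x^\top v)^4/\|v\|_H^4$. For $S\subseteq B(w)$, let
$$Q_S:=\mathbb E\big[|u_*|\,\|x\|_H\,\mathbb 1_S\big].$$

**Lemma 4.2 (Noise exposes wrongly activated inputs).** Start SGD at $w$. If $S\subseteq B(w)$ and $\kappa\le n/128$ on $S$, then
$$\mathbb E\psi(w_n)\ \ge\ \frac{\gamma\nu\sqrt n}{34}\,Q_S-\gamma\min\Big\{Q_S,\ \lambda_1\sqrt{D(w)}\Big\}\sum_{k<n}\mathbb E\Big[\sqrt{\psi(w_k)}+\beta\Big].$$

### 4.1 Bounded Distributions

**Theorem 4.3 (Risk bounds for SGD).** Suppose that $\beta=0$, $\|x\|\le1$ and $W,\sigma\lesssim1$. Let $\gamma=N^{-1/2}$ and $p\in(0,1)$. With probability at least $1-p$:

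(A) $\ \Delta(w_\tau)\lesssim \nu^{-4/3}p^{-5/3}\,N^{-1/6}$.

(B) If the *overlap condition* $\|x\|_H\ge r\|x\|$ holds almost surely, then $\Delta(w_\tau)\lesssim r^{-1}\nu^{-2}p^{-2}\,N^{-1/4}$.

The overlap condition says that each input has a non-negligible inner product with a random input. It can always be enforced. Replacing $x$ by $(x,\xi)/\sqrt2$, where $\xi$ is an independent random sign, preserves sign symmetry and gives $r=1/2$.

### 4.2 Hypercontractive Distributions

**Assumption 4.4 (Hypercontractivity).** For every $v$, $\ \mathbb E(x^\top v)^4\le\alpha\|v\|_H^4$.

Let $q>0$ be any number with $\mathbb P(0<\|x\|_H<q)\le1/(64\alpha)$. Such a number always exists.

**Theorem 4.5 (Risk bounds for SGD).** Suppose that Assumption 4.4 holds. Let $p\in(0,1)$ and
$$A:=1+\frac{\alpha\lambda_1\delta}{p\,\gamma\nu^2q^2}.$$
Suppose that $\gamma\lambda_1N\ge1$, $\ \alpha\gamma^2N\lambda_1\operatorname{tr}H\le1$ and $\alpha A\gamma\lambda_1\le c_0$, for a small absolute constant $c_0$. Then, with probability at least $1-p$,
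$$\Delta(w_\tau)\le\|w_\tau-w_*\|_H^2\lesssim A^2\delta/p .$$

Take $\beta=0$ and $\gamma=(\alpha\lambda_1N\operatorname{tr}H)^{-1/2}$. Then $A$ does not depend on $N$, and the conditions hold for large $N$. So SGD has excess risk $O(N^{-1/2})$ on every symmetric hypercontractive distribution. The constant depends only on $\alpha,\lambda_1,\operatorname{tr}H,q,\sigma,\nu,W$ and $p$.

## 5 Misspecified ReLU Regression

Let $w_*$ minimize the risk for the original labels, and write $\mathrm{OPT}:=\mathcal R(w_*)$. Then $\beta^2\le\mathrm{OPT}$, whether or not noise is injected during training.

**Corollary 5.1 (Finite-dimensional regime).** Suppose that Assumption 4.4 holds, $H=I_d$, $q^2\gtrsim d$ and $\alpha,\sigma,1/\nu,W\lesssim1$. There is a constant $C$ such that the following holds for every positive $\varepsilon\ge C\beta^2$. SGD with a geometrically decaying stepsize and random stage lengths uses $O(d/\varepsilon)$ samples and, with probability at least $0.9$, returns $w$ with $\Delta(w)\le\varepsilon$.

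Choosing $\varepsilon\asymp\mathrm{OPT}+d/N$ gives $\mathcal R(w)\lesssim\mathrm{OPT}+d/N$ for the original labels. If $\beta=0$, one obtains excess risk $O(d/N)$. These are the finite-dimensional rates that Wu et al. (2023) proved for GLM-tron, in expectation and up to a logarithm. The uniform distribution on $\{\pm1\}^d$ qualifies, with $\alpha=3$ and $q=\sqrt d$.

## 6 Comparing SGD with GLM-tron

In the setting of Theorem 4.3, GLM-tron satisfies $\mathbb E\Delta(w_\tau)\lesssim N^{-1/2}$. This is classical: the proof of Lemma A.1 applies with $\Delta$ in place of $\psi$. Constant-stepsize SGD cannot match this rate.

**Theorem 6.1 (Risk lower bound for SGD).** For every large $N$ there is a well-specified problem in $\mathbb R^4$ with sign-symmetric features, $\|x\|\le1$, $\|x\|_H\ge1/4$ and independent noise uniform on $[-1,1]$, and there is an initialization with $W\le9$, such that:

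(A) For every $\gamma>0$ and every $t\le N$, with probability at least $1/4$,
$$\Delta(w_t)\gtrsim N^{-1/4}\log^{-11}N .$$

(B) For every $\gamma\le N^{-1/8}$, with probability $1-o(1)$, the same bound holds for all convex combinations of $w_0,\dots,w_N$ simultaneously.

Hence the exponent in Theorem 4.3(B) is sharp, even when the stepsize is tuned to the instance.

## 7 Proof Sketch

**Upper Bounds.** Take $\nu\asymp1$ and $\gamma=N^{-1/2}$. The potential $\|w-w_*\|^2$ shows that $\psi\lesssim\gamma$ at most times, and the mean gradient then has size $O(\sqrt\gamma)$.

Now follow a wrongly activated input $x$ for $n=c/\gamma$ steps, with $c$ small. The drift moves $x^\top w$ by $O(c\sqrt\gamma\,\|x\|_H)$, whereas the noise moves it by about $\sqrt{c\gamma}\,\|x\|_H$. The noise dominates, and with constant probability it pushes $x$ deeper into the wrong side. This forces $\psi\gtrsim\sqrt\gamma\,Q_B$, so $Q_B\lesssim\sqrt\gamma$ at most times. The three rates come from three ways of bounding $D$ by $Q_B$.

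**Lower Bound.** Consider a coordinate with eigenvalue $\lambda$ that starts with the wrong sign. It drifts toward zero and must cross by a fluctuation, whose size is $\sqrt\gamma$. A side force $F$ holds it at distance $F/\lambda$ from zero, so it is trapped if $\lambda\ll F/\sqrt\gamma$.

For $\gamma\le N^{-1/2}$, a coordinate too slow to be learned supplies $F\approx N^{-1/2}$. For larger $\gamma$, the ReLU kink converts the fluctuations of a fast coordinate into a force $F\approx N^{-1/4}\sqrt\gamma$. In both cases $\lambda\approx N^{-1/4}$ is trapped.

## 8 Conclusion

With label noise, SGD learns a ReLU neuron under every bounded symmetric distribution. Under the overlap condition its worst-case constant-stepsize rate is $\tilde\Theta(N^{-1/4})$, and under hypercontractivity it attains the classical rates of GLM-tron.

Without the overlap condition, we only place the exponent between $1/6$ and $1/4$. Our upper bounds concern a randomly stopped iterate and depend polynomially on $1/p$. Our lower bound does not cover decaying stepsizes.

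## References

- Awasthi, Tang, Vijayaraghavan (2023). Agnostic learning of general ReLU activation using gradient descent. *ICLR*.
- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Burkholder (1973). Distribution function inequalities for martingales. *Ann. Probab.*
- Frei, Cao, Gu (2020). Agnostic learning of a single neuron with gradient descent. *NeurIPS*.
- Ge, Huang, Jin, Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- Goel, Klivans, Meka (2018). Learning one convolutional layer with overlapping patches. *ICML*.
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- Kakade, Kalai, Kanade, Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
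- Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*
- Soltanolkotabi (2017). Learning ReLUs via gradient descent. *NeurIPS*.
- Wu, Zou, Chen, Braverman, Gu, Kakade (2023). Finite-sample analysis of learning high-dimensional single ReLU neuron. *ICML*.
- Yehudai, Shamir (2020). Learning a single neuron with gradient methods. *COLT*.
- *When does SGD learn a single neuron beyond Gaussian inputs?* (2026). arXiv:2612.11027.

## Appendix A: Generic Bounds on the SGD Iterates

Write $\chi=\mathbb 1[u\ge0]$. The stochastic gradient at $w$ is $g=(u-(u_*)_+-\epsilon)\chi x$, and we denote its mean by $\bar g(w)$. Checking the two signs of $u_*$ gives
$$\psi(w)=\mathbb E\big[(u-(u_*)_+)(u-u_*)\chi\big]\ge\mathbb E\big[(u-(u_*)_+)^2\chi\big],\qquad \psi(w)\ge\mathbb E\big[u_+|u_*|\,\mathbb 1[u_*<0]\big].\tag{1}$$
Put $s(w):=\sqrt{\psi(w)}+\beta$. By (1) and Cauchy–Schwarz,
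$$|v^\top\bar g(w)|\le\|v\|_H\,s(w)\quad\text{for all }v,\qquad\text{and so}\qquad\|\bar g(w)\|_H\le\lambda_1s(w),\tag{2}$$
where the second bound follows by taking $v=H\bar g(w)$.

### A.1 Proof of Lemma 4.1

The first inequality holds because ReLU is 1-Lipschitz. Assumption 3.1 gives $\|e\|_H^2\le2\mathbb E[(u-u_*)^2\chi]$. On $B(w)$ we have $(u-u_*)^2\le2u(u+|u_*|)+u_*^2$. Hence $\mathbb E[(u-u_*)^2\chi]\le2\psi+D$. ∎

### A.2 The Distance Potential

**Lemma A.1.** Suppose that $\mathbb E[\|x\|^2xx^\top]\preceq L^2H$ and $\gamma^2NL^2\lambda_1\le1$. Continue SGD, for the analysis only, up to time $2N$. Then
$$\max_{t\le2N}\mathbb E\|e_t\|^2\lesssim\gamma N\delta,\qquad\frac1N\sum_{t<2N}\mathbb E\psi(w_t)\lesssim\delta .$$

*Proof.* At a fixed $w$,
$$e^\top\bar g\ge\psi-\beta\sqrt{\lambda_1}\,\|e\|,\qquad\mathbb E\|g\|^2\le2L^2\lambda_1\|e\|^2+2\sigma^2\operatorname{tr}H .$$
Also $2\gamma\beta\sqrt{\lambda_1}\|e\|\le\|e\|^2/N+\gamma^2N\lambda_1\beta^2$. Therefore
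$$\mathbb E\|e_{t+1}\|^2\le(1+3/N)\,\mathbb E\|e_t\|^2-2\gamma\,\mathbb E\psi(w_t)+2\gamma\delta .$$
Since $\psi\ge0$ and $W^2\le\gamma N\delta$, iterating gives the first claim. Summing over $t<2N$ then gives the second. ∎

### A.3 Proof of Lemma 4.2

We use Burkholder's weak-type inequality (Burkholder, 1973): martingale differences $d_k$ satisfy
$$z\,\mathbb P\Big(\sum_k d_k^2\ge z^2\Big)\le3\,\mathbb E\Big|\sum_k d_k\Big|\qquad\text{for all }z>0 .$$

**The noise.** Let $M:=\sum_{k<n}(\bar g(w_k)-g_k)$. Fix $v$ with $\kappa(v)\le n/128$, and put $d_k:=v^\top(\bar g(w_k)-g_k)$.

Condition on the past and on $x_k$. If $\chi_kv^\top x_k\ne0$, then $d_k=(y_k-a)\,v^\top x_k$ for a number $a$ fixed by the conditioning. Define
$$X_k:=(v^\top x_k)^2\chi_k\,\mathbb 1\big[|d_k|\ge\nu|v^\top x_k|\big].$$
Then $d_k^2\ge\nu^2X_k$. Assumptions 3.2 and 3.1 give $\mathbb E[X_k\mid\text{past}]\ge\|v\|_H^2/4$. Also $\mathbb EX_k^2\le\kappa(v)\|v\|_H^4$. Chebyshev's inequality for the martingale $\sum_k(X_k-\mathbb E[X_k\mid\text{past}])$ yields
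$$\mathbb P\Big(\sum_kX_k<n\|v\|_H^2/8\Big)\le64\,\kappa(v)/n\le1/2 .$$
Burkholder's inequality with $z=\nu\sqrt{n/8}\,\|v\|_H$ gives $\mathbb E|v^\top M|\ge\nu\sqrt n\|v\|_H/17$. Since $M$ has mean zero,
$$\mathbb E(v^\top M)_+\ge\nu\sqrt n\,\|v\|_H/34 .\tag{3}$$

**The drift.** Every $x\in S$ has $x^\top w\ge0$, and $w_n=w+\gamma M-\gamma\sum_{k<n}\bar g(w_k)$. Hence
$$(x^\top w_n)_+\ge\gamma(x^\top M)_+-\gamma\sum_{k<n}|x^\top\bar g(w_k)| .$$
Multiply by $|u_*|\mathbb 1_S$, and average over both the run and an independent $x$. By (1), the left side becomes at most $\mathbb E\psi(w_n)$. By (3), the first term on the right becomes at least $\gamma\nu\sqrt n\,Q_S/34$. The two bounds in (2), the second combined with Cauchy–Schwarz, give
$$\mathbb E_x\big[|u_*|\,|x^\top\bar g(w_k)|\,\mathbb 1_S\big]\le\min\Big\{Q_S,\ \lambda_1\sqrt{D(w)}\Big\}\,s(w_k).\qquad∎$$

### A.4 The Randomly Stopped Iterate

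**Lemma A.2.** Assume the conditions of Lemma A.1, and let $\bar\delta:=C_1\delta/p$ for a large absolute constant $C_1$. Fix $1\le n\le N$. With probability at least $1-p$, the point $w=w_\tau$ satisfies $\|e\|^2\le\gamma N\bar\delta$, $\ \psi(w)\le\bar\delta$, and
$$\frac{\gamma\nu\sqrt n}{34}\,Q_S\le\bar\delta+\gamma n\sqrt{\bar\delta}\,\min\Big\{Q_S,\ \lambda_1\sqrt{D(w)}\Big\}\tag{4}$$
for every $S\subseteq B(w)$ on which $\kappa\le n/128$.

*Proof.* By Lemma A.1, each of the following has mean $O(\delta)$:
$$\frac{\|e_\tau\|^2}{\gamma N},\qquad\psi(w_\tau),\qquad\mathbb E[\psi(w_{\tau+n})\mid w_\tau],\qquad\frac1n\sum_{k<n}\mathbb E\big[s(w_{\tau+k})^2\mid w_\tau\big].$$
By Markov's inequality, all four are at most $\bar\delta$ with probability at least $1-p$. Given $w_\tau$, the later iterates form a fresh SGD run. Lemma 4.2 and Jensen's inequality now give (4). ∎

## Appendix B: Risk Upper Bounds

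### B.1 Proof of Theorem 4.3

For $S\subseteq B(w)$, let $D_S:=\mathbb E[u_*^2\mathbb 1_S]$. We first show that
$$D_S^{3/2}\le\|e\|^2\,Q_S .\tag{5}$$
Let $v:=\mathbb E[|u_*|\,x\,\mathbb 1_S]$. On $B(w)$ we have $x^\top e\ge|u_*|$, so $v^\top e\ge D_S$. Cauchy–Schwarz gives $|z^\top v|\le\|z\|_H\sqrt{D_S}$ for every $z$. Hence
$$\|v\|^2=\mathbb E\big[|u_*|\,x^\top v\,\mathbb 1_S\big]\le\sqrt{D_S}\,Q_S .$$
Together with $D_S^2\le\|e\|^2\|v\|^2$, this proves (5).

We may assume $W\ge\max\{1,\sigma\}$. Lemma A.1 applies with $L=1$, and $\bar\delta\asymp1/(p\sqrt N)$. Let $n:=\lfloor\nu^2/(68^2\bar\delta)\rfloor$, which is at most $N$. Work on the event of Lemma A.2, applied with $\max\{n,1\}$. On this event $\Delta\le\|e\|^2\lesssim1/p$.

If $n=0$, then $\nu^2p\sqrt N\lesssim1$, and the bound $\Delta\lesssim1/p$ already implies both claims. Otherwise $n\asymp\nu^2p\sqrt N$. Let $S:=\{x\in B(w):\kappa(x)\le n/128\}$. The last term of (4) is at most half of its left side, so
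$$Q_S\le\frac{68\,\bar\delta}{\gamma\nu\sqrt n}\lesssim\nu^{-2}p^{-3/2}N^{-1/4}.\tag{6}$$
Boundedness of the features gives $\kappa(z)\le\|z\|^2/\|z\|_H^2$.

**Part (A).** By (5) and (6), $D_S\lesssim\nu^{-4/3}p^{-5/3}N^{-1/6}$. On $S':=B(w)\setminus S$ we have $\|x\|_H^2\le128/n$, so $Q_{S'}\le\sqrt{128D_{S'}/n}$. By (5),
$$D_{S'}\lesssim\|e\|^2/\sqrt n\lesssim\nu^{-1}p^{-3/2}N^{-1/4}.$$
Lemma 4.1 completes the proof.

**Part (B).** If $n<128/r^2$, the claim follows from $\Delta\lesssim1/p$. Otherwise $S=B(w)$ up to a null set. On $B(w)$ we have $|u_*|\le\|e\|\|x\|\le\|e\|\|x\|_H/r$, so $D\le\|e\|Q_S/r$. Now apply (6) and Lemma 4.1. ∎

### B.2 Proof of Theorem 4.5

Cauchy–Schwarz and Assumption 4.4 give $\mathbb E[\|x\|^2xx^\top]\preceq\alpha(\operatorname{tr}H)H$, so Lemma A.1 applies. Let $n:=\lfloor c_1/(A\gamma\lambda_1)\rfloor$ for a small absolute constant $c_1$, and set $c_0:=c_1/256$. The hypotheses give $128\alpha\le n\le N$. We may therefore use (4) with $S=B(w)$. Write $Q:=Q_{B(w)}$.

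If $\|e\|_H^2\le8\psi$, we are done. Otherwise Lemma 4.1 gives $\|e\|_H^2\le4D$. The variable $Y:=|u_*|\mathbb 1_{B(w)}$ is at most $|x^\top e|$, so $\mathbb EY^4\le16\alpha D^2$. By Cauchy–Schwarz and the choice of $q$,
$$\mathbb E\big[Y^2\,\mathbb 1[\|x\|_H<q]\big]\le D/2 .$$
Let $Y':=Y\mathbb 1[\|x\|_H\ge q]$. Hölder's inequality gives
$$Q\ge q\,\mathbb EY'\ge q\,\frac{(\mathbb EY'^2)^{3/2}}{(\mathbb EY'^4)^{1/2}}\ge\frac{q\sqrt D}{12\sqrt\alpha}.\tag{7}$$

The definition of $A$ implies $n\bar\delta\le c_1C_1\nu^2q^2/(\alpha\lambda_1^2)$. By (7), for small $c_1$ the last term of (4) is at most half of its left side. Hence $Q\le68\bar\delta/(\gamma\nu\sqrt n)$. Using (7) again,
$$\|e\|_H^2\le4D\lesssim\frac{\alpha\bar\delta^2}{\gamma^2\nu^2q^2n}\lesssim A\bar\delta\cdot\frac{\alpha\lambda_1\bar\delta}{\gamma\nu^2q^2}\lesssim A^2\bar\delta .\qquad∎$$

### B.3 Proof of Corollary 5.1

If $\varepsilon\ge W^2$, return $w_0$. Otherwise let $W_j:=2^j\sqrt\varepsilon$, and let $J$ be the least index with $W_J\ge W$. Enlarge $\sigma$, keeping $\sigma\lesssim1$, so that $\sigma^2\ge2\alpha W_J^2$. For a small constant $c$ and $j=J,\dots,1$, set
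$$p_j:=\frac{2^{-j/6}}{100},\qquad\theta_j:=cp_j^3,\qquad\gamma_j:=\frac{\theta_jW_j^2}{\sigma^2d},\qquad N_j:=\Big\lceil\frac1{\theta_j\gamma_j}\Big\rceil .$$
Stage $j$ uses stepsize $\gamma_j$ for a uniformly random number of steps in $\{0,\dots,N_j-1\}$.

Suppose that stage $j$ starts within distance $W_j$ of $w_*$. Since $\theta_jW_j\gtrsim c\sqrt\varepsilon$, a large enough $C$ ensures $\beta\le\theta_jW_j$. Then $\delta\le5\theta_jW_j^2$ and $A\lesssim1/p_j$. The conditions of Theorem 4.5 hold, because
$$\gamma_jN_j\ge1,\qquad\alpha\gamma_j^2N_jd\le2\alpha W_j^2/\sigma^2\le1,\qquad\alpha A\gamma_j\lesssim c .$$
With probability at least $1-p_j$, the stage ends with $\|e\|^2\lesssim cW_j^2$. This is at most $W_{j-1}^2$ for small $c$. Finally, $\sum_jp_j<0.1$ and $\sum_jN_j\lesssim\sum_j2^{-j}d/\varepsilon\le d/\varepsilon$. ∎

## Appendix C: Proof of Theorem 6.1

### C.1 A Barrier Lemma

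The following is a standard drift bound in the style of Hajek (1982). We write $\mathbb E_t$ for expectation given the first $t$ steps, and $\mathrm dZ:=Z_{t+1}-Z_t$.

**Lemma C.1.** Let $Z_t$ be adapted with $Z_0\le z_0$. Let $\zeta$ be a stopping time, and let $0<\theta\le1$ and $V>0$. Suppose that $|\mathrm dZ|\le C\gamma$ for $t<\zeta$. Suppose also that, whenever $t<\zeta$ and $Z_t\ge z_0$,
$$\mathbb E_t\,\mathrm dZ\le-c\gamma\theta V,\qquad\mathbb E_t(\mathrm dZ)^2\le C\gamma^2V .$$
Then, for some $c'>0$ depending only on $c$ and $C$,
$$\mathbb P\Big(\max_{t\le\zeta\wedge N}Z_t\ge z_0+\theta\Big)\le4N\exp(-c'\theta^2/\gamma).$$

*Proof.* Take $c':=\min\{1,c\}/C$, $\ k:=c'\theta/\gamma$ and $Y_t:=\exp(k(Z_t-z_0))$. Let $t<\zeta$, so that $|k\,\mathrm dZ|\le1$. If $Z_t\ge z_0$, the inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_tY_{t+1}\le Y_t$. Otherwise $Y_{t+1}\le3$.

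Stop at $\zeta\wedge N$ or upon reaching $z_0+\theta$, whichever is first. The stopped value of $Y$ has mean at most $1+3N$, and Markov's inequality finishes the proof. ∎

### C.2 The Instance

Let $\ell:=\log N$ and
$$\lambda:=N^{-1/4}\ell^{-11},\qquad\eta:=N^{-1/4}\ell^{-5},\qquad\mu:=N^{-1/2}\ell^{-9},\qquad m_j:=2^jN^{-1/4}\ell^{-2}.$$
Let $J\le\ell$ be the largest index with $m_J\le N^{-1/16}$. Draw $z\in\mathbb R^3$ as follows.

| Value of $z$ | Probability |
|---|---|
| $(1,0,0)$ | $\lambda$ |
| $\sqrt\mu\,(1,-1,0)$ | $1/3$ |
| $(\eta,0,m_j)$, for $j=1,\dots,J$ | $1/(3J)$ each |
| $(0,0,1)$ | $1/3-\lambda$ |

Let $X:=(z,\xi)$ and $x:=\xi'X$, where $\xi,\xi'$ are independent random signs. Take
$$w_*=(1,1,1,0),\qquad w_0=(-1,-3,1,0),$$
and let the noise be independent and uniform on $[-1,1]$. Here $\|x\|\le2$ and $\|x\|_H\ge1$. The rescaling $(x,w,\gamma)\mapsto(x/2,2w,4\gamma)$ preserves the dynamics and the risk, and gives the normalization of the theorem. We work without it.

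Write $w=(a,b,h,f)$. For symmetric features, $\Delta(w)\ge\|e\|_H^2/4$ (Wu et al., 2023, Lemma 4.2). Thus
$$\Delta(w)\ge\big(\lambda(a-1)^2+f^2\big)/4 .\tag{8}$$

Every atom satisfies $X^\top w_0\ne0$, and the noise has a density, so ties have probability zero. Exactly one of $\pm X$ is therefore active. From here on, put $u:=X^\top w$ and $u_*:=X^\top w_*$. One step of SGD reads
$$\mathrm dw=\gamma I(\rho+\epsilon')X,\qquad\rho:=u_*\mathbb 1[uu_*>0]-u .\tag{9}$$
Here $I\sim\mathrm{Bernoulli}(1/2)$ and $\epsilon'\sim\mathrm{Unif}[-1,1]$ are independent of each other, of $X$ and of the past. Note that $|\rho|\le|u-u_*|$.

**Large stepsizes.** Suppose that $\gamma>N^{-1/8}$. By (9), $\mathbb P(|f_t|\ge\gamma/2)\ge1/4$ for every $t\ge1$. Together with (8) and $a_0=-1$, this proves (A) for such $\gamma$.

### C.3 The Trap

Now let $\gamma\le N^{-1/8}$ and $\theta:=\ell\sqrt{\max\{\gamma,N^{-1/2}\}}$. Then $\theta^2/\gamma\ge\ell^2$ and $\eta\le\theta\le\ell N^{-1/16}$. Let $\zeta$ be the exit time from the box
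$$-2\le a\le-3\theta,\qquad-4\le b\le\bar b,\qquad|h-1|\le2\theta,\qquad|f|\le2\theta,$$
where $\bar b=-2$ if $\gamma\le N^{-1/2}$ and $\bar b=1$ otherwise. The box is convex, and $\Delta\ge\lambda/4$ on it by (8). It suffices to show that $\mathbb P(\zeta\le N)=o(1)$, uniformly in $\gamma$.

Inside the box, the first atom has $u<0<u_*$, the second has $u_*=0$, and the last has $u,u_*>0$. For the atom $(\eta,0,m_j)$ we have $\frac23u_*\le\eta a+m_jh<2m_j$. Its average $\bar\rho_j:=\mathbb E_\xi\,\rho$ therefore satisfies
$$|\bar\rho_j|\lesssim\theta,\qquad\bar\rho_j\le3\eta+2\theta m_J-\tfrac12m_j\,\mathbb 1[|f|\ge2m_j].\tag{10}$$
From (9),
$$\begin{aligned}
(2/\gamma)\,\mathbb E_t\,\mathrm da&=-\lambda a-\frac\mu3(a-b)+\frac\eta{3J}\sum_j\bar\rho_j,\\
(2/\gamma)\,\mathbb E_t\,\mathrm db&=\frac\mu3(a-b),\\
(2/\gamma)\,\mathbb E_t\,\mathrm dh&=\Big(\frac13-\lambda\Big)(1-h)+O(\theta m_J),\\
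\big|(2/\gamma)\,\mathbb E_t\,\mathrm df+f\big|&\le|f|/4 .
\end{aligned}\tag{11}$$
For the last line, only atoms $(\eta,0,m_j)$ with $|f|>\eta a+m_jh$ contribute to $\mathbb E\big[\xi u_*\mathbb 1[uu_*>0]\big]$. Each contributes at most $u_*/2\le3|f|/4$ in absolute value, and their total probability is at most $1/3$.

All increments are $O(\gamma)$. Their conditional second moments are $O(\gamma^2V)$, with $V=\lambda,\mu,1,1$ for $a,b,h,f$ respectively.

**All faces except $a=-3\theta$.** By (11), Lemma C.1 applies to each of the following:

- $Z=\pm f$ and $Z=\pm(h-1)$, with $z_0=\theta$.
- $Z=-a$ with $z_0=1$, because $\mu+\eta\theta=o(\lambda)$.
- $Z=-b$ with $z_0=3$, and $Z=b$ with $z_0=0$.

The corresponding exits have total probability $O(N\exp(-c'\ell^2))=o(1)$.

When $\gamma\le N^{-1/2}$, we must also exclude $b>-2$. Up to time $\zeta\wedge N$, the total drift of $b$ is $O(\gamma N\mu)=o(1)$, and its martingale part has variance $O(\gamma^2N\mu)=o(1)$. Doob's inequality makes this exit have probability $o(1)$.

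**The face $a=-3\theta$, for $\gamma\le N^{-1/2}$.** If $a\ge-5\theta$, then $a-b\ge1$. Each of $\lambda\theta$, $\eta^2$ and $\eta\theta m_J$ is $o(\mu)$. By (10) and (11),
$$\mathbb E_t\,\mathrm da\le-\gamma\mu/7\le-\gamma\lambda\theta .$$
Lemma C.1 applies with $Z=a$, $z_0=-5\theta$ and $V=\lambda$.

**The face $a=-3\theta$, for $\gamma>N^{-1/2}$.** Here $\theta=\ell\sqrt\gamma$. Choose $m=m_j\in[\sqrt\gamma\,\ell^{-2},\,2\sqrt\gamma\,\ell^{-2}]$ and set
$$F:=\frac{\eta m}{12J}\gtrsim N^{-1/4}\sqrt\gamma\,\ell^{-8}.$$
Each of $\lambda\theta$, $\mu$, $\eta^2$ and $\eta\theta m_J$ is $o(F)$. For $a\ge-5\theta$, (10) and (11) give
$$\mathbb E_t\,\mathrm da\le-\gamma F\,\mathbb 1[|f|\ge2m]+o(\gamma F).\tag{12}$$

We cover the times with $|f|<2m$ by adding a corrector, as in the perturbed test function method. Let $\phi(f):=\sqrt{m^2+f^2}$. This function is convex and 1-Lipschitz, and $\phi''\gtrsim1/m$ on $[-3m,3m]$. Moreover $|\mathrm df|\le m$, $\ \mathbb E_t(\mathrm df)^2\ge\gamma^2/6$ and $|\mathbb E_t\,\mathrm df|\lesssim\gamma\theta$. Taylor's theorem gives, for an absolute $c_2>0$,
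$$\mathbb E_t\,\mathrm d\phi\ge c_2\frac{\gamma^2}m\,\mathbb 1[|f|<2m]-O(\gamma\theta).\tag{13}$$

Set $Z:=a-K\phi(f)$ with $K:=Fm/(c_2\gamma)$. Then $K\lesssim\eta$ and $K\theta\lesssim F/\ell$. If $Z_t\ge-5\theta$, then $a_t\ge-5\theta$, so (12) and (13) give
$$\mathbb E_t\,\mathrm dZ\le-(1-o(1))\,\gamma F\le-\gamma\lambda\theta .$$
Also $|\mathrm dZ|\lesssim\gamma$ and $\mathbb E_t(\mathrm dZ)^2\lesssim\gamma^2(\lambda+K^2)\lesssim\gamma^2\lambda$.

Up to and including time $\zeta$ we have $K\phi(f)=o(\theta)$. An exit with $a>-3\theta$ therefore forces $Z\ge-4\theta$. By Lemma C.1 with $z_0=-5\theta$ and $V=\lambda$, this has probability $o(1)$.

A union bound over the faces gives $\mathbb P(\zeta\le N)=o(1)$. This proves (B) and the remaining cases of (A). ∎
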